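# Matrix GARCH Model: Worst-Case Lower Bounds for Inference and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix GARCH model describes an $m\times n$ time series by two BEKK recursions, each divided by its own trace. Its asymptotic theory fixes $m$ and $n$ and uses BEKK-type stability conditions. We prove lower bounds that limit any extension to growing dimensions. They hold for strictly lower triangular ARCH and GARCH matrices, for which the spectral radii in the stability conditions are zero. First, for one fixed choice of coefficients with $m=117$, the minimax sample size for an unconditional correlation is $e^{\Theta(n)}$. Here the coefficients are known, and the innovations are Gaussian up to an unknown contamination of mass $e^{-n/40}$. Second, in one-parameter submodels with such innovations, every estimator needs exponentially many observations to approach the asymptotic precision of the quasi maximum likelihood estimator (QMLE). Third, with exactly Gaussian innovations, the stationary solution can iterate any Boolean circuit, using dimensions and coefficient bit lengths polynomial in the circuit size. Consequently, approximating an unconditional variance from the parameters is PSPACE-hard, whereas for a covariance stationary BEKK model it only requires solving a linear system.

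***Keywords:*** matrix GARCH model; metastability; minimax lower bound; PSPACE-hardness; quasi maximum likelihood estimator.

## 1 Introduction

Asset returns are often indexed by two labels, such as sector and market, and are then naturally treated as a matrix time series. Autoregressive models (Chen et al., 2021) and factor models (Wang et al., 2019) describe the conditional mean of such data. For the conditional covariance, Yu et al. (2023) introduce the matrix GARCH model. It runs one BEKK recursion (Engle and Kroner, 1995) for the rows and another for the columns, and divides each by its trace to identify the two scales. Their Theorems 1 and 2 give consistency and asymptotic normality of the QMLE in fixed dimensions. We use the numbering of their arXiv version.

The model is designed to save parameters, so it is natural to ask whether this theory extends to large $m$ or $n$. One would also like to have its unconditional covariance, which is the basis of long-horizon forecasts and variance targeting. For a covariance stationary BEKK model with coefficients $C_0,C_1,C_2$, the vectorized unconditional covariance is
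$$(I-C_1\otimes C_1-C_2\otimes C_2)^{-1}\operatorname{vec}(C_0C_0') \tag{1}$$
for every innovation law; see Boussama et al. (2011) and Pedersen and Rahbek (2014). The Tensor-BEKK model of Gong and Jiang (2026) inherits this formula. Normalized recursions are less well understood. Yu et al. (2023) assume stationarity, observing that their conditional covariance lacks a tractable recursion. Related difficulties for dynamic conditional correlation models are discussed by Aielli (2013), Fermanian and Malongo (2017), and Yu et al. (2025). We know of no earlier lower bound showing that such difficulties are unavoidable.

In this paper, we first show that an unconditional correlation can require $e^{\Theta(n)}$ observations, with a fixed number of rows and fixed, known coefficients. The only unknown is an exponentially small contamination of the Gaussian innovation law. By (1), the same problem for a BEKK model requires no data.

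Next, with the same kind of innovations, we construct one-parameter submodels in which the QMLE is asymptotically normal, but no estimator approaches its asymptotic precision while $T\le e^{n/40}$. Thus stationarity, identification, stability and moment conditions cannot give this limit theorem uniformly beyond $n=O(\log T)$.

Finally, for Gaussian innovations, we show that the stationary solution can iterate an arbitrary Boolean circuit. Unless $\mathrm P=\mathrm{PSPACE}$, formula (1) therefore has no polynomial-time analogue, even an approximate one. All these are worst-case results for non-diagonal coefficient matrices.

Several ingredients have precedents. Alternation between competing cohorts occurs in population models (Bulmer, 1977), and our switch resembles that of Gardner et al. (2000). Realizing a polynomial in past inputs by a state-affine system is classical (Sontag, 1979). Moore (1990) embeds computation in dynamical systems. Braverman et al. (2015) prove space lower bounds for invariant measures of noisy maps, and Bhatnagar et al. (2011) prove PSPACE-hardness of convergence diagnostics for Markov chains. Those works are free to design the transition rule, whereas here its only nonlinearity is division by a trace. We also borrow the comparison of entry and exit costs from Freidlin and Wentzell (2012), and the resolution of ambiguous signals by amplification from circuit design (see Marino, 1981).

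Section 2 derives a scalar recursion for the trace. Section 3 gives the statistical lower bounds, Section 4 gives the computational one, and Section 5 concludes. The proofs are in the supplementary materials after the references.

We write $\|\cdot\|$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the positive semidefinite order. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The standard matrix normal law is denoted by MN.

## 2 Matrix GARCH Model and Its Trace Recursion

Let $\mathcal F_t$ be the information up to time $t$. The matrix GARCH model is
$$X_t=U_t^{1/2}Z_tV_t^{1/2},\qquad U_t=\frac{y_tS_{1,t}}{\operatorname{tr}S_{1,t}},\qquad V_t=\frac{S_{2,t}}{\operatorname{tr}S_{2,t}},$$
where
$$\begin{aligned}
S_{1,t}&=A_0A_0'+A_1X_{t-1}X_{t-1}'A_1'+A_2S_{1,t-1}A_2',\\
S_{2,t}&=B_0B_0'+B_1X_{t-1}'X_{t-1}B_1'+B_2S_{2,t-1}B_2',\\
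y_t&=w+\alpha\|X_{t-1}\|^2+\beta y_{t-1}.
\end{aligned}$$
The innovations $Z_t$ are i.i.d. with law $\mu$, each is independent of $\mathcal F_{t-1}$, and $\operatorname{vec}(Z_t)$ has mean zero and identity covariance. Assumptions 3.1 and 3.2 of Yu et al. (2023) require ergodic stationarity and identification. The main part of their Assumption 3.3 keeps
$$\rho(A_1\otimes A_1+A_2\otimes A_2),\qquad \rho(B_1\otimes B_1+B_2\otimes B_2),\qquad \alpha+\beta \tag{2}$$
below one.

We always take $\alpha=\beta=0$, $B_0=I_n$ and $B_1=B_2=0$. The rest of Assumption 3.3 then holds with $s=2$. Write
$$S_t=S_{1,t},\qquad \tau_t=\operatorname{tr}S_t,\qquad \xi_{i,t}=(X_tX_t')_{ii}/U_{t,ii}.$$
For Gaussian innovations, $\xi_{i,t}\sim\chi_n^2/n$ given $\mathcal F_{t-1}$. It falls outside $[1/2,2]$ with probability at most $2e^{-n/13}$; see (S1). A small example shows the effect of the normalization.

**Example 1.** Let $m=2$, $w=2^{18}$ and $A_0=I_2$. Let $A_{1,12}=A_{2,21}=1/4$ be the only nonzero entries of $A_1$ and $A_2$. The first quantity in (2) equals $1/16$. The matrix $S_t=\operatorname{diag}(s_1,s_2)$ is updated by
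$$(s_1,s_2)\mapsto\Big(1+2^{14}\xi_{2,t}\frac{s_2}{s_1+s_2},\ 1+\frac{s_1}{16}\Big).$$
When $\xi_{2,t}\in[1/2,2]$, this map sends each of the regions
$$\{s_1\ge2^{12},\ s_2\le17/8\},\qquad \{s_1\le18,\ s_2\ge256\}$$
into the other. Row 2 carries less than 0.1% of the conditional variance in the first region and more than 93% in the second. A Gaussian process started in either region alternates for $T$ steps with probability at least $1-2Te^{-n/13}$.

If the entries of $Z_t$ are independent random signs, then $\xi_{2,t}=1$. Brouwer's theorem gives a two-cycle through the two regions, and also a fixed point. At the fixed point the share of row 2 is at least $1/17$, so $s_1\ge2^{14}/17$ and the share is below $0.07$. On the two-cycle its average exceeds $0.46$. Giving the cycle a uniform random phase, we obtain two stationary ergodic solutions with different covariances.

Our theorems concern the following subclass. Let $\mathcal N_m$ consist of the triples $(A_0,A_1,A_2)$ in which $A_0$ is positive diagonal with $A_{0,11}=1$, and $A_1,A_2$ are strictly lower triangular. We set $w=1$, so that
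$$X_t=n^{-1/2}U_t^{1/2}Z_t,\qquad U_t=S_t/\tau_t,\qquad \tau_t\ge1.$$
All quantities in (2) vanish. Since $A_2^m=0$, the matrix $S_t$ is a function of the last $m$ observations.

**Lemma 1.** *Fix a triple in $\mathcal N_m$ and suppose that $\mu\ge\frac12\mathrm{MN}$ as measures. The stationary solution exists, is unique in law, and is ergodic. From every initial state, the chain $(X_t,\dots,X_{t-m+1})$ is within total variation distance $(1-e^{-Cn})^{\lfloor j/(2m)\rfloor}$ of stationarity after $j$ steps. The constant $C$ depends only on the triple.*

We write $\Gamma=E(X_tX_t')=E(U_t)$ for the unconditional row covariance of this solution.

We next show how to prescribe the recursion followed by $\tau_t$. A *term* is a pair $(a_j,\mathcal L_j)$, where $a_j>0$ and $\mathcal L_j\subset\{1,\dots,L\}$ is a nonempty set of lags with maximum $\ell_j$. Given finitely many terms and $\sigma\in(0,1)$, build a triple as follows.

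- Row 1 has intercept 1, where intercepts are the diagonal entries of $A_0A_0'$.
- Term $j$ receives the rows $(j,\ell_j),\dots,(j,1),(j,0)$, in this order. The first is its *source* and has intercept $\sigma$. The others have intercept $\sigma^2$.
- For $1\le\ell\le\ell_j$, the *link* from $(j,\ell)$ to $(j,\ell-1)$ is the entry in column $(j,\ell)$ and row $(j,\ell-1)$. It is placed in $A_1$ if $\ell\in\mathcal L_j$, and in $A_2$ otherwise.
- A link equals $(a_j/\sigma)^{1/2}$ if $\ell=1$, and 1 otherwise. All other entries of $A_1$ and $A_2$ vanish.

**Lemma 2.** *Let $\Xi\ge2$ and $\eta>0$, and take $\sigma\le\eta/\{m(1+\max_ja_j)(L+1)2^L\Xi\}$. Suppose that, at times $s=t-L,\dots,t-1$, we have $\xi_{i,s}\le\Xi$ for sources and $\xi_{i,s}\le2$ for the other rows. Then*
$$\tau_t=1+\sum_j\frac{a_j\nu_{j,t}}{\prod_{\ell\in\mathcal L_j}\tau_{t-\ell}}+e_t,\qquad \nu_{j,t}=\prod_{\ell\in\mathcal L_j}\xi_{(j,\ell),t-\ell},\qquad 0\le e_t\le\eta. \tag{3}$$
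*The diagonal entry of $S_t$ in row $(j,0)$ differs from the $j$th summand by at most $\eta$.*

We call $\nu_{j,t}$ the *noise factor* of term $j$. A source has no off-diagonal entries in $U_t$. Its row of $Z_t$ therefore enters only its own row of $X_t$, and its $\xi_{i,t}$ is the mean square of that row of $Z_t$.

## 3 Lower Bounds for Estimation

Quasi-likelihood theory leaves the innovation law unspecified. We allow only a very small departure from normality. Let $\mathcal P_n$ be the set of innovation laws satisfying
$$\mu\ge(1-e^{-n/40})\,\mathrm{MN},\qquad \max_{i,j}EZ_{t,ij}^4\le4.$$
We observe $X_1,\dots,X_T$ from the stationary solution and first estimate the unconditional correlation
$$\varrho=\Gamma_{m-1,m}\big/(\Gamma_{m-1,m-1}\Gamma_{mm})^{1/2}.$$

**Theorem 1.** *(i) There is a triple in $\mathcal N_{117}$, not depending on $n$, such that for all large $n$ and all $T\le e^{n/40}$,*
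$$\inf_{\widetilde\varrho}\ \sup_{\mu\in\mathcal P_n}P(|\widetilde\varrho-\varrho|>0.1)\ge1/5.$$
*The infimum is over all estimators, including those that use the true coefficients.*

*(ii) For every triple in $\mathcal N_m$ with $m\ge2$, there is a constant $C$ such that, for $n\ge28$ and $T\ge e^{Cn}$, the correlation $\widehat\varrho$ computed from $T^{-1}\sum_tX_tX_t'$ satisfies*
$$\sup_{\mu\in\mathcal P_n}P(|\widehat\varrho-\varrho|>0.1)\le1/10.$$

We turn to parameter estimation. As in Yu et al. (2023), let $\mathcal C_0$ and $\mathcal C_1$ be the expected Hessian and the score variance of one term of the negative quasi log-likelihood.

**Theorem 2.** *For every $R\ge1$, there is a smooth curve in $\mathcal N_{117}$, indexed by $\vartheta\in[0,\pi/2]$ and not depending on $n$, with the following property. For all large $n$, there is a law $\mu\in\mathcal P_n$ such that, when $\vartheta$ is the only unknown:*

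*(i) Assumptions 3.1–3.3 of Yu et al. (2023) hold, and each moment of $\|X_t\|$ is bounded uniformly in $n$. We have $\mathcal C_0=\mathcal C_1=\mathcal I_n\ge0.4n$, where $\mathcal I_n$ does not depend on the true value $\vartheta_0$. For interior $\vartheta_0$ and fixed $n$, the QMLE satisfies*
$$\sqrt{T\mathcal I_n}\,(\widehat\vartheta-\vartheta_0)\xrightarrow{d}N(0,1)\quad\text{as }T\to\infty.$$

*(ii) For every $T\le e^{n/40}$,*
$$\inf_{\widetilde\vartheta}\ \sup_{\vartheta_0\in[\pi/4,\pi/3]}P\big(\sqrt{T\mathcal I_n}\,|\widetilde\vartheta-\vartheta_0|\ge R\big)\ge1/3.$$

So the asymptotic standard error can understate the best attainable error by any prescribed factor, for exponentially long. This concerns the limiting variance. It makes no claim about intervals studentized with the observed information.

Both theorems use one construction. For a large constant $K$, take the terms
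$$(K,\{3,9\}),\qquad (K^{-2},\{\ell\})\ \ (1\le\ell\le12),\qquad (6K^{-2},\{13,14\}).$$
We call them the *switch*, the *inputs* and the *readout*. Replace the last row of the readout by two rows, each with intercept $K^{-2}$. Replace its last link by the column $(6K^{-2}/\sigma)^{1/2}v$, where $v=(\cos\vartheta,\sin\vartheta)'$. This gives $m=1+10+90+16=117$. Choose $\sigma$ as in Lemma 2, with $L=14$, $\eta=K^{-2}$ and $\Xi=2K^6$.

For $p\in\{1/4,3/4\}$, define the innovation law $\mu_p$ as follows. Put $\epsilon=e^{-n/20}$. Independently draw a standard Gaussian matrix, a type $J_t\sim\mathrm{Bernoulli}(p)$, and
$$\lambda_t=\begin{cases}K^6&\text{with probability }\epsilon,\\ 1/2&\text{with probability }2(K^6-1)\epsilon,\\ 1&\text{otherwise.}\end{cases}$$
Multiply by $\lambda_t^{1/2}$ the source rows of the inputs with $\ell\in\mathcal J_{J_t}$, where
$$\mathcal J_0=\{1,3,5,7,9,11\},\qquad \mathcal J_1=\{1,2,3,7,8,9\}.$$
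Since $E\lambda_t=1$ and $E\lambda_t^2\to1$, we have $\mu_p\in\mathcal P_n$ for large $n$. We call a time with $\lambda_t=K^6$ a *shock*.

Between shocks, $\tau_t$ approximately equals $1+K/(\tau_{t-3}\tau_{t-9})$. Writing 1 for a large value and 0 for a small one, this recursion preserves both $010101\cdots$ and $000111\cdots$. The last shock selects the pattern. The quantities $\Gamma$ and $\mathcal I_n$ average over both patterns, but a sample of length $e^{n/40}$ typically sees only one.

## 4 Lower Bound for Computation

We now take Gaussian innovations, so that $\Gamma$ is determined by the coefficients and $n$. Circuits consist of NOR gates with one or two inputs; a gate with one input is an inverter.

**Theorem 3.** *Let $g$ exceed an absolute constant and put $N=12g^2+3$. Suppose that $f:\{0,1\}^k\to\{0,1\}^k$ is given by a circuit with at most $g$ gates, whose outputs are $k$ distinct gates. In time polynomial in $g$, one can construct a rational triple in $\mathcal N_m$ with $4N\le m\le2N^2$, rows $i_1,\dots,i_k$, and integers $q_1,\dots,q_k\in[1,N-1]$, with the following property.*

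*For every $n\ge N^{20}$, with probability at least $1-e^{-n/40}$ under the stationary Gaussian solution, there are an integer $t_0\in(-N,0]$ and $x\in\{0,1\}^k$ such that*
$$|U_{t,i_ri_r}-b_{r,t}|\le4^{-10N}\qquad(1\le r\le k,\ 1\le t\le e^{n/40}).$$
*Here $b_{r,t}$ is the $r$th bit of the iterate $f^j(x)$ if $t=t_0+jN+q_r$ for an integer $j\ge0$, and is zero otherwise.*

**Corollary 1.** *For some fixed triple, the strong mixing coefficient of the stationary Gaussian solution at lag $\lfloor e^{n/50}\rfloor$ stays bounded away from zero as $n\to\infty$. The exponential time scale in Lemma 1 is therefore necessary even for Gaussian innovations.*

**Theorem 4.** *The following promise problem is PSPACE-hard. The input is a rational triple in $\mathcal N_m$, the number $n$ in unary, and a row $i$. For the stationary Gaussian solution, decide whether*
$$\Gamma_{ii}\ge1/m\qquad\text{or}\qquad\Gamma_{ii}\le2^{-\sqrt m}.$$

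Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates the unconditional variances within any factor polynomial in $m$.

The main difficulty in Theorem 3 is stationarity. No initial state can be chosen, so the process must create its own clock and remove ambiguous signals by itself.

To describe the construction, pass each input bit of the circuit through $2g$ extra inverters. The enlarged circuit has at most $3g^2$ gates. Write $N=2D+1$, where $D=6g^2+1$, and divide a period of length $N$ as follows.

| Phases | Role |
|---|---|
| $0$ | clock pulse |
| $1,\dots,D$ | idle |
| $D+1$ | marker |
| $D+2,\dots,2D$ | two consecutive phases per gate, in topological order |

The first inverter of bit $r$ reads output gate $r$ of the preceding period. Put
$$\kappa=4^N,\qquad K=\kappa^{20},\qquad M=K^{4N},\qquad H=M^{12N}.$$
With $[a,b]$ denoting an interval of integers, use these terms:

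- two *clock terms*, $(H^8,[1,N-1])$ and $(H^{10},[1,N-1]\cup[N+1,2N-1])$;
- the *marker term*, $(M^3,[1,D]\cup[N+1,N+D])$;
- for each phase $q$ assigned to a gate, the *gate term* $(K^3,[q-D,q-1]\cup\mathcal D_q)$.

Here $\mathcal D_q$ contains the lags from phase $q$ back to both phases of each gate that it reads. All lags are below $2N$. Apply Lemma 2 with $L=2N-1$, $\Xi=2$ and $\eta=K^{-2}$, and take for $\sigma$ the largest admissible power of 4. Every nonzero coefficient is then a power of 2 with $O(N^3)$ bits.

## 5 Concluding Remarks

Trace normalization enters the matrix GARCH model as an identification device, but it also creates a nonlinear feedback that the quantities in (2) do not measure. Even when they vanish, the time to equilibrium can be exponential in $n$, and the unconditional covariance can be intractable. A theory for polynomially growing dimensions needs further restrictions on the model.

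Our examples have a constant trace process and no column dynamics, and their coefficients have widely different sizes. The constants are not optimized. Theorems 1 and 2 use slightly contaminated innovations, and the coefficients in Theorems 3 and 4 are exponentially large in the circuit size. We do not treat diagonal $A_1$ and $A_2$, which Yu et al. (2023) use in their simulations. Whether that restriction excludes these phenomena is left open.

## Supplementary Materials

### S.1 Preliminaries and proofs of Lemmas 1 and 2

If $\xi\sim\chi_n^2/n$, then $\log\xi$ has density proportional to $e^{-n\psi(y)/2}$, where $\psi(y)=e^y-1-y$. For $|y|\le1$, we have $y^2/3\le\psi(y)\le y^2$. Chernoff's bound and a shift of the density give, for $x>0$ and $|b|+x\le1$,
$$P(|\log\xi|>x)\le2e^{-nx^2/6}, \tag{S1}$$
$$P(|\log\xi-b|\le x)\ge e^{-n(|b|+x)^2/2}\,P(|\log\xi|\le x). \tag{S2}$$

Call a time $t$ *regular* if every $\xi_{i,t}$ lies in $[1/2,2]$. Under $\mu_p$, we first remove the factor $\lambda_t$ from the rows to which it applies. In either case,
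$$P(t\text{ is not regular}\mid\mathcal F_{t-1})\le2me^{-n/13}. \tag{S3}$$

We use the inequalities $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). We also use the two-point bound: for disjoint events $E_1,E_2$,
$$\max\{P_1(E_1^c),P_2(E_2^c)\}\ge\tfrac12\{1-\mathrm{TV}(P_1,P_2)\}. \tag{S4}$$

**Proof of Lemma 1.** Let $\mathcal B=\{X:\|X\|^2\le2\}$. Since $E(\|X_t\|^2\mid\mathcal F_{t-1})=1$, the next $m$ observations lie in $\mathcal B$ with probability at least $2^{-m}$, from any state.

When the last $m$ observations lie in $\mathcal B$, we have $cI\preceq U_t\preceq I$, where $c\in(0,1/m]$ depends only on the triple. The conditional law of $X_t$ then dominates $\frac12c^{mn/2}$ times the law with independent $N(0,c/n)$ entries. The latter law gives $\mathcal B$ mass at least $1/2$.

Hence the $2m$-step kernel dominates $2^{-m}(c^{mn/2}/4)^m\ge e^{-Cn}$ times a fixed probability measure. Doeblin's theorem says that a $k$-step minorization with constant $\varepsilon$ gives a unique invariant law and the total variation bound $(1-\varepsilon)^{\lfloor j/k\rfloor}$ (Meyn and Tweedie, 2009, Chapter 16). All claims follow. ∎

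**Proof of Lemma 2.** A link of value $c$ from row $i$ adds $c^2S_{t,ii}$ to the next diagonal entry of $S_{t+1}$ if it belongs to $A_2$. It adds $c^2\xi_{i,t}S_{t,ii}/\tau_t$ if it belongs to $A_1$.

Expand each diagonal entry back along its links. The contribution of the source intercept to row $(j,0)$ is exactly the $j$th summand of (3). Each row has at most $L+1$ other contributions. As $\tau_s\ge1$, each of these lies between 0 and $\sigma(1+\max_ja_j)2^L\Xi$. Summing over the rows other than row 1 proves the lemma. ∎

### S.2 Proofs of Theorems 1 and 2

In this subsection, constants in $O(\cdot)$ are absolute. Limits are taken as $n\to\infty$ with $K$ large and fixed.

The last two rows are preceded by twelve consecutive $A_2$-links, and every other row by at most eleven. Trace an entry $S_{t,ii'}$ with $i\ge m-1>i'$ backwards along the links. We reach two distinct rows, the first fed only by $A_2$ and the second not fed by $A_2$. The corresponding entry is zero. So $S_t$ is block diagonal, with last block
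$$K^{-2}(I_2+h_tvv').$$
Here $h_t>0$ and $\tau_t$ are functions of the past of the first $m-2$ rows, and they do not involve $\vartheta$.

If the 14 times before $t$ are regular, the expansion in Lemma 2 gives
$$\tau_t=1+\frac{K\nu_t}{\tau_{t-3}\tau_{t-9}}+K^{-2}\sum_{\ell=1}^{12}\frac{\xi^{(\ell)}_{t-\ell}}{\tau_{t-\ell}}+O(K^{-2}),\qquad h_t=\frac{6\nu_t'}{\tau_{t-13}\tau_{t-14}}+O(K^{-2}). \tag{S5}$$
The remainders are nonnegative, $\nu_t,\nu_t'\in[1/4,4]$, and $\xi^{(\ell)}$ belongs to the source of input $\ell$.

A *pattern* is a sequence $z\in\{0,1\}^{\mathbb Z}$ with $z_{s+3}=1-z_s$. There are two alternating patterns and six block patterns, which are the shifts of $000111\cdots$. Time $s$ *agrees* with $z$ if
$$z_s=0\ \text{ and }\ \tau_s\le2,\qquad\text{or}\qquad z_s=1\ \text{ and }\ K/16\le\tau_s\le5K.$$
The process is *locked on $z$ at $t$* if the times $t-13,\dots,t$ are regular, contain no shock, and agree with $z$.

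**Lemma S1.** *If the process is locked on $z$ at $t$, then $t+1$ agrees with $z$, and $\tau_{t+1}=1+O(1/K)$ when $z_{t+1}=0$. Under the stationary law for $\mu_p$, the probability of being locked on $z$ at a given time tends to $\pi_p(z)$. This equals $(1-p)/2$ for an alternating pattern and $p/6$ for a block pattern.*

*Proof.* We have $z_{s-3}=z_{s-9}=1-z_s$. If both lagged values are at most 2, the switch term lies in $[K/16,4K]$. If both are at least $K/16$, it is at most $1024/K$. Unshocked inputs contribute $O(K^{-2})$. This proves the first claim. In particular, locking persists until a shock or an irregular time.

Suppose that a shock of type $J$ occurs at $t$, and that $[t-14,t+26]$ is regular and contains no other shock. Then $\tau_t\le5K$, so (S5) gives
$$\tau_{t+\ell}\ge K^{-2}\,\frac{K^6/2}{5K}\ge K^2\qquad(\ell\in\mathcal J_J).$$
For $\ell\in[4,12]\setminus\mathcal J_J$, we have $\ell-3\in\mathcal J_J$, and hence $\tau_{t+\ell}\le2$. Let $z$ be the pattern with $z_{t+\ell}=1\{\ell\in\mathcal J_J\}$ for $1\le\ell\le12$. By induction with the bounds on the switch term, the times $t+13,\dots,t+26$ agree with $z$. The process is thus locked at $t+26$.

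The distance back to the last shock is geometric with parameter $\epsilon$. Its residue modulo 6 is asymptotically uniform, and the type of that shock is independent of it. With probability tending to one, the distance lies in $[26,n/\epsilon]$ and no other shock occurs in the 14 steps before. By (S3), the last $n/\epsilon+15$ times are all regular with probability tending to one. The second claim follows. ∎

**Lemma S2.** *Start two copies from histories locked on the same pattern, and continue them with Gaussian innovations. Uniformly over these histories, they can be coupled to coincide after $T_0=\lceil e^{n/40}\rceil$ steps with probability tending to one.*

*Proof.* Use blocks of $24+m$ steps, and suppose that both copies are locked on $z$ when a block begins. Give them the same first 24 innovations. With probability at least $1/2$, all eigenvalues of the 24 matrices $Z_sZ_s'/n$ lie within $1/K$ of one.

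On this event, Lemma S1 and (S5) give $\tau_s=K^{z_s}\{1+O(1/K)\}$ from the tenth step on. In both copies, $X_sX_s'$ then lies between $\{1\pm O(1/K)\}K^{-z_s}S_s$ in the semidefinite order. Compare the recursion for $S_s$ with
$$\bar S_{s+1}=A_0A_0'+K^{-z_s}A_1\bar S_sA_1'+A_2\bar S_sA_2'.$$
Every product of 15 matrices from $\{A_1,A_2\}$ vanishes, so 15 iterations remove the initial value. After 24 steps, the two states $S$ and $S^*$ therefore satisfy
$$e^{-d}S\preceq S^*\preceq e^dS,\qquad d=O(1/K).$$

Feeding the same observations into both recursions preserves this relation. The corresponding matrices $U_s$ are then within a factor $e^{2d}$ of each other. By the chain rule, the KL divergence between the laws of the next $m$ observations is at most $2m^2nd^2$. For large $K$, this is at most $n/100$.

A maximal coupling makes these $m$ observations equal with probability at least $\frac12e^{-n/100}$. The states then coincide, and we keep the copies together. By (S3), the probability of no success in $T_0$ steps is at most
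$$\big(1-\tfrac14e^{-n/100}\big)^{\lfloor T_0/(24+m)\rfloor}+4mT_0e^{-n/13}\to0.\qquad∎$$

**Proof of Theorem 1.** (i) Take $\vartheta=\pi/4$. If the process is locked on $z$ at $t-1$, then
$$1/\tau_t=1-z_t+O(1/K),\qquad h_t=6\nu_t'(1-z_{t-1})(1-z_{t-2})+O(1/K). \tag{S6}$$
Moreover, $\nu_t'\to1$ in probability, and $h_t/\tau_t\le K^2$ always. Exactly one pattern, a block pattern, vanishes at $t-2$, $t-1$ and $t$. Lemma S1 gives
$$E(1/\tau_t)=\tfrac12+O(1/K)+o(1),\qquad E(h_t/\tau_t)=p+O(1/K)+o(1).$$
Consequently,
$$\varrho=\frac{E(h_t/\tau_t)/2}{E(1/\tau_t)+E(h_t/\tau_t)/2}=\frac p{1+p}+O(1/K)+o(1).$$
Since $3/7-1/5>0.2$, the correlations for $p=1/4$ and $p=3/4$ differ by more than $0.2$ when $K$ and then $n$ are large.

Let $T\le e^{n/40}$. With probability tending to one, $\lambda_t=1$ throughout $(-T_0,T]$, so these innovations can be coupled with Gaussian ones. Apply Lemma S1 at time $-T_0$, and then Lemma S2. The sample law is within $o(1)$ in total variation of $\sum_z\pi_p(z)Q_z$, where the laws $Q_z$ do not depend on $p$. The two sample laws are therefore at distance at most $1/2+o(1)$. Now (S4) proves (i).

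(ii) For $n\ge28$, Lemma 1 applies to every $\mu\in\mathcal P_n$. Since $\|X_t\|^2\le\|Z_t\|^2/n$, we have $E\|X_t\|^4\le4m^2$. Let $\phi_j$ be the bound in Lemma 1, which bounds the $\phi$-mixing coefficient of the chain. Ibragimov's (1962) inequality gives $|\operatorname{Cov}(W_0,W_j)|\le2\phi_j^{1/2}EW_0^2$ for each entry $W_t$ of $X_tX_t'$. Summing over $j$,
$$E\Big\|T^{-1}\sum_{t=1}^TX_tX_t'-\Gamma\Big\|^2\le e^{C'n}/T$$
for a constant $C'$ depending only on the triple. The proof of Lemma 1 also gives $\Gamma\succeq2^{-m}cI$. Chebyshev's inequality proves (ii). ∎

**Proof of Theorem 2.** (i) Take $\mu=\mu_{1/4}$. Assumption 3.1 follows from Lemma 1, and Assumption 3.3 was checked in Section 2. Assumption 3.2 holds because $h_t>0$ and $vv'$ determines $\vartheta\in[0,\pi/2]$. The moment bounds follow from $\|X_t\|^2\le\|Z_t\|^2/n$ and $\lambda_t\le K^6$.

Changing $\vartheta$ only rotates the last two rows, so the law of the first $m-2$ rows does not depend on it. Let $Y_t$ be the last two rows of $X_t$, multiplied by $K(n\tau_t)^{1/2}$. Given the path of the first $m-2$ rows, the columns of $Y_1,\dots,Y_T$ are independent, and those of $Y_t$ are $N(0,I_2+h_tvv')$. Up to a quantity free of $\vartheta$, the $t$th term of the criterion is
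$$l_t(\vartheta)=-\frac{h_t}{2(1+h_t)}\|v'Y_t\|^2.$$
Differentiation gives $\mathcal C_0=\mathcal C_1=\mathcal I_n=nE\{h_t^2/(1+h_t)\}$. Exactly two block patterns vanish at $t-2$ and $t-1$. By (S6),
$$\mathcal I_n/n\ge\tfrac1{12}\cdot\tfrac{36}7-O(1/K)-o(1)\ge0.4.$$

The criterion is a trigonometric polynomial of degree two. By the ergodic theorem, its average and the derivatives of its average converge uniformly, and the limit is uniquely minimized at $\vartheta_0$. Initial values affect at most $m$ terms. The scores form a square-integrable, stationary, ergodic martingale difference sequence. The martingale central limit theorem and a Taylor expansion give the stated limit.

(ii) With probability $3/4-o(1)$, the process is locked on an alternating pattern throughout $[0,T]$. By (S6), we then have $\max_{1\le t\le T}h_t=O(1/K)$.

Compare $\vartheta=\pi/4$ with $\vartheta=\pi/4+\Delta$, where $\Delta=2R/\sqrt{T\mathcal I_n}\le\pi/12$ for large $n$. Condition on a path of the first $m-2$ rows that satisfies the last bound on $h_t$. The conditional KL divergence is
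$$\frac n2\sum_{t=1}^T\frac{h_t^2}{1+h_t}\sin^2\Delta=O(R^2/K^2).$$
The two sample laws are thus at total variation distance at most $1/4+o(1)+O(R/K)$. This is at most $1/3$ when $K/R$ and then $n$ are large. Apply (S4). ∎

### S.3 Proofs of Theorem 3, Corollary 1 and Theorem 4

We use the construction of Section 4, with $g$ large. After $2N$ regular times, (3) holds and every noise factor lies in $[1/\kappa,\kappa]$. The part of $\tau_t$ other than the clock terms is then at most
$$1+\eta+N\kappa K^3+\kappa M^3\le M^4. \tag{S7}$$

Call $s$ a *clock start* if $\tau_{s-N},\tau_s\ge H^9$ and $\tau_t\le M^5$ for $s-N<t<s$. The phase of $t$ is then $t-s$ modulo $N$, and period $j$ is $(s+(j-1)N,s+jN]$. In a given period, a gate *shows* 0 if $\tau_t\le2$ at both its phases. It *shows* 1 if $\tau_t\ge K^2$ at both.

**Lemma S3.** *Let $s$ be a clock start. As long as all times from $s-2N$ on are regular, the following statements hold from period 3 on.*

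*(a) Each gate term is at most $\kappa K^3/M^2$ at every phase other than its own.*

*(b) At each phase of a gate,*
$$\tau_t=\omega_t+\widetilde\nu_tK^3\Big/\prod_{\ell\in\mathcal D_q}\tau_{t-\ell},\qquad 1\le\omega_t\le1+1/K, \tag{S8}$$
*where $q$ is the phase of $t$, and $\widetilde\nu_t$ is the noise factor of its term divided by a number in $[1,1+1/K]$.*

*(c) If all inputs of a gate show bits, then the gate shows their NOR.*

*Proof.* We first show by induction that the clock persists. At a nonzero phase, the first clock term reads one pulse and the second reads two. Their sum is at most $\kappa(H^{-1}+H^{-8})\le K^{-2}$, so $\tau_t\le M^5$ by (S7). At phase 0, the second clock term is at least $H^{10}/(\kappa M^{10N})\ge H^9$.

Next consider the marker term. At an idle phase it reads a pulse and is at most $K^{-2}$, so $\tau_t\le K^4$ there. From period 2 on, its value at phase $D+1$ is therefore at least $M^3/(\kappa K^{8D})\ge M^2$. From period 3 on, at phases $D+2,\dots,2D$, it reads two markers and is at most $\kappa/M\le K^{-2}$.

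The gate term for phase $q$ reads $D$ consecutive times, which at phase $q$ are exactly the idle phases. Every other window of $D$ consecutive phases contains a pulse or a marker, because the remaining gap has length $D-1$. This proves (a).

It follows that $\tau_t\le1+4K^{-2}$ at idle phases from period 3 on. The product of these $D$ values lies in $[1,1+1/K]$, and (b) follows.

If all inputs show 0, then (S8) gives $\tau_t\ge K^3/(32\kappa)\ge K^2$. If some input shows 1, the gate term is at most $\kappa/K$, so $\tau_t\le2$. This proves (c). ∎

The next lemma shows that entering this mode of operation is exponentially more likely than meeting an irregular time.

**Lemma S4.** *There is an integer $T_1=O(N^{12})$ such that, for $n\ge N^{20}$ and every past, the following event has conditional probability at least $e^{-n/100}$. The next $T_1$ times are regular. They contain a clock start, at least $2N$ steps after the first of them, and a complete period numbered at least 3 in which all output gates show bits.*

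*Proof.* Number the times $1,2,\dots$, and put $\delta=N^{-8}$ and $\gamma=\delta/(100N)$. At each time we choose $\mathcal F_{t-1}$-measurable *targets* $c_{i,t}$. At most one is nonzero; it belongs to a source and has absolute value at most $N\delta$. We require
$$|\log\xi_{i,t}-c_{i,t}|\le\gamma\quad\text{for all }i. \tag{S9}$$

A source is conditionally independent of the other rows. By (S1), (S2) and $m\le2N^2$, the event (S9) has conditional probability at least
$$e^{-nN^2\delta^2}\big(1-2me^{-n\gamma^2/6}\big)\ge\tfrac12e^{-nN^{-14}}.$$
Over $O(N^{12})$ steps, the product of these bounds is at least $e^{-n/100}$. Under (S9), all times are regular, and every noise factor from time $2N$ on has logarithm in $[-0.1,0.1]$. It remains to choose the targets.

*Step 1: starting the clock.* Put $\Pi_t=\tau_{t-1}\cdots\tau_{t-N+1}$. The clock terms are
$$\nu_tH^8/\Pi_t\qquad\text{and}\qquad\nu_t'H^{10}/(\Pi_t\Pi_{t-N}).$$
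Let $t>3N$. Since $\tau_{t-1}\ge\nu_{t-1}H^8/\Pi_{t-1}$ and $\tau_{t-1}\Pi_{t-1}=\Pi_t\tau_{t-N}$, we have $H^8/\Pi_t\le\tau_{t-N}/\nu_{t-1}$. The first clock term at time $t-N$ gives $H^8/\Pi_{t-N}\le2\tau_{t-N}$. With (S7), these bounds yield an inequality within each residue class modulo $N$:
$$\tau_t\le M^4+\frac{\nu_t}{\nu_{t-1}}\,\tau_{t-N}+8H^{-6}\tau_{t-N}^2. \tag{S10}$$

Use zero targets up to time $4N$. If $\tau_s>3H^5$ for some $s>3N$, then the next $N-1$ values are at most $M^4+\frac23H^3+\frac23H^5\le H^5$. Thus at most one time in $(3N,4N]$ has $\tau_s>3H^5$. Assign phase 0 to a time in this interval at which $\tau_s$ is largest.

At each time $s>4N$, give the source of the first clock term the target $-\delta q$, where $q\in[0,N-1]$ is the phase of $s+N-1$. This draw enters $\nu_{s+N-1}$. For $t>5N$ of nonzero phase, we obtain
$$\nu_t/\nu_{t-1}\le e^{-\delta+2N\gamma}\le1-\delta/2.$$
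At nonzero phases in $(4N,5N]$, (S10) gives $\tau_t\le7H^5$. By induction, this bound persists at nonzero phases, and for $t>5N$,
$$\tau_t\le M^4+(1-\delta/4)\tau_{t-N}.$$

After $\lceil24\delta^{-1}\log H\rceil=O(N^{11})$ periods, all values at nonzero phases are at most $4M^4/\delta+1\le M^5$. Continue for three more full periods. The second clock term makes the last two values at phase 0 at least $H^9$, so we have a clock start. Set the targets to zero and wait three periods.

*Step 2: resolving the bits.* Lemma S3 now applies. Define the *level* of a gate occupying times $s,s+1$ by $\zeta=\log(\tau_s\tau_{s+1}/K^2)$. By (S8), an inverter whose input has level $\zeta$ has level
$$\zeta^+=\log(\omega/K+\widetilde\nu e^{-\zeta})+\log(\omega'/K+\widetilde\nu'e^{-\zeta}).$$
Let $c$ be the sum of the targets used for the sources of its two terms, and put $\bar\zeta=\frac12\log K$. Under (S9), we have $|\log(\widetilde\nu\widetilde\nu')-c|\le\delta/20$. We also have $\omega/K\le4K^{-1/2}\,\widetilde\nu e^{-\min(\zeta,\bar\zeta)}$, and likewise for $\omega'$. Hence
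$$c-2\zeta-\delta/10\ \le\ \zeta^+\ \le\ c-2\min(\zeta,\bar\zeta)+\delta/10. \tag{S11}$$

Consider an output gate of period 4, at times $s,s+1$. It is read by an inverter of period 5. The source of that inverter's first term is drawn at time $s$, which corresponds to its largest lag. These times are distinct for distinct output gates.

Let $\widehat\zeta$ be the level the output gate would have if every $\xi_{i,s}$ equalled one. This is $\mathcal F_{s-1}$-measurable. Give the source just described the target $-\delta$ if $\widehat\zeta\ge0$, and $\delta$ otherwise. All other targets through period 5 are zero.

The value $\tau_{s+1}$ is affine in the $\xi_{i,s}$, with nonnegative $\mathcal F_{s-1}$-measurable coefficients. The targeted source has coefficient at most $\sigma$. Therefore $|\zeta-\widehat\zeta|\le2\gamma$, and (S11) shows that the first inverter has level of absolute value at least $\delta/2$.

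For the following inverters $c=0$, and (S11) gives
$$\zeta\le-\delta/2\ \Longrightarrow\ \zeta^+\ge\tfrac32|\zeta|,\qquad \zeta\ge\delta/2\ \Longrightarrow\ \zeta^+\le-\tfrac32\min(\zeta,\bar\zeta).$$
After $O(\log N)$ inverters, some level is at most $-\frac34\log K$. The next level is at least $\frac98\log K$. At the inverter after that, both values of $\tau_t$ are at most $1+1/K+2K^{-1/8}\le2$, so it shows 0.

There are $2g$ inverters, and $\log N=O(\log g)$. By Lemma S3(c), the last inverter of every input shows a bit. So do all output gates of period 5. Padding with zero targets to a deterministic length $T_1=O(N^{12})$ completes the proof. ∎

**Proof of Theorem 3.** There are at most $D+2$ terms, each with at most $2N$ rows, so $m\le2N^2$. The clock and marker terms alone have more than $4N$ rows. The coefficients have $O(N^3)$ bits and can be written down in polynomial time.

Take $\lceil e^{n/40}\rceil$ consecutive blocks of length $T_1$, ending at time $-N$. The probability that the event of Lemma S4 occurs in none of them is at most $\exp(-e^{n/40-n/100})$. By (S3), the probability of an irregular time between the first block and time $e^{n/40}$ is $O(N^{14}e^{n/40-n/13})$. For $n\ge N^{20}$, the sum of these bounds is at most $e^{-n/40}$.

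Outside these events, Lemma S3 holds from the successful block until time $e^{n/40}$. Each input passes through an even number of inverters, so the output bits follow $x\mapsto f(x)$ from one period to the next. Let $t_0$ be the pulse time in $(-N,0]$, and let $x$ be the output of the period following $t_0$.

Let $q_r$ be the first phase of output gate $r$, and let $i_r$ be the last row of the term for that phase. If $b_{r,t}=1$, this term is at least $\tau_t-2$ and $\tau_t\ge K^2$. If $b_{r,t}=0$, it is at most $\kappa/K$. In both cases, Lemma 2 gives $|U_{t,i_ri_r}-b_{r,t}|\le K^{-1/2}=4^{-10N}$. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $k=1$, $f\equiv1$ and a fixed $g$. Let $E_t=\{U_{t,i_1i_1}>1/2\}$, which is determined by $X_{t-m},\dots,X_{t-1}$. Put $j=\lfloor e^{n/45}\rfloor$. With probability tending to one, exactly one of $E_1,\dots,E_N$ occurs, and $E_1$ occurs if and only if $E_{1+jN}$ does. By stationarity,
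$$P(E_1\cap E_{1+jN})-P(E_1)P(E_{1+jN})\to1/N-1/N^2>0.$$
Since $jN-m\ge e^{n/50}$ for large $n$, the claim follows. ∎

**Proof of Theorem 4.** Fix a language in PSPACE, a deterministic polynomial-space machine deciding it, and an input word. Encode the configurations by $d$ bits, where $d$ is polynomial in the input length. Make halting configurations fixed points, and extend the transition map to invalid encodings by the identity. The machine halts in fewer than $2^d$ steps.

Let $Q=2^{d+1}$. Define $f$ on triples consisting of a flag bit, a counter modulo $Q$, and a configuration. It increases the counter by one. If the counter becomes zero, it restores the initial configuration; otherwise it performs one step of the machine. It sets the flag to 1 exactly when the new configuration is accepting. A NOR circuit for $f$, with distinct output gates, can be constructed in polynomial time.

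From any starting point, the iterates of $f$ enter one cycle of length $Q$ within $Q$ steps. Let $\varphi$ be the proportion of this cycle on which the flag is 1. Then $\varphi\ge1/2$ if the word is accepted, and $\varphi=0$ otherwise.

Apply Theorem 3 with $n=N^{20}$, and let $i$ be the row for the flag. Since $d<g$, we have $3QN\le e^{n/40}$. By stationarity,
$$\Gamma_{ii}=E\Big[\frac1{QN}\sum_{t=2QN+1}^{3QN}U_{t,ii}\Big].$$
On the event of Theorem 3, this window covers exactly one full cycle. As $0\le U_{t,ii}\le1$,
$$|\Gamma_{ii}-\varphi/N|\le4^{-10N}+e^{-n/40}\le2\cdot4^{-10N}.$$
If the word is accepted, then $\Gamma_{ii}\ge1/(4N)\ge1/m$. Otherwise $\Gamma_{ii}\le2\cdot4^{-10N}\le2^{-\sqrt m}$. The reduction takes polynomial time. ∎
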